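\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\plans}{\mathcal P}
\newcommand{\cutplans}{\mathcal P_{\rm c}}
\newcommand{\jm}{j_{\max}}
\newcommand{\vlo}{\underline{v}}
\newcommand{\vhi}{\bar{v}}
\DeclareMathOperator{\sat}{sat}

\title{Meeting a Jerk Limit with Convex Programs:\\
A Sharp Threshold at Creep Ratio One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A velocity profile that is replanned mid-motion must stay between a creep speed and a speed limit, and respect bounds on acceleration and jerk. In the squared speed, only the jerk limit is nonconvex. S{\ae}tre and Pedersen replace it by a convex restriction, which can waste a factor $1/r$ of the available jerk, where $r$ is the ratio of the lowest to the highest speed. We study how much of this loss can be removed. The setting is a single axis with positive, position-dependent speed limits, constant acceleration and jerk limits, and fixed end states whose accelerations are compatible with the speed range. If the jerk limit can be met at all, then a sequence of convex programs meets it in the limit up to the factor $\max\{1,2(1-r)/(1+r)\}\le2$. Hence nothing is lost for $r\ge1/3$. A profile that minimizes the jerk with the speed frozen at its own values loses at most an explicit factor $\varphi(r)$, which is no larger. Both factors are attained. Moreover, for every $0<r<1/3$ there are speed limits under which no continuous image of a convex set describes the feasible profiles to within a factor below $\varphi(r)$, and $\varphi(r)\to2$ as $r\to0$. The results concern meeting the constraints, not minimizing an integral cost.
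\end{abstract}

\section{Introduction}

When an elevator receives a new call, or a train a new speed restriction, the first question is whether the request can be served from the current state. A planner that simplifies the limits may answer no when the true answer is yes. It is therefore useful to know how large this gap can be.

In the profile-anchored controller of S{\ae}tre and Pedersen \cite{pacer}, the motion is specified by a velocity profile $\dot q=f(q)$ and is replanned in the variable $F=\tfrac12f^2$, as in \cite{verscheure}. The acceleration along the profile is $F'$ and the jerk is $fF''$. Limits on speed and acceleration are thus linear in $F$, whereas
\begin{equation}
 \sqrt{2F}\,|F''|\le\jm
 \label{eq:jerk}
\end{equation}
is not convex. The program in \cite[Sec.~5]{pacer} imposes a constant bound on $|F''|$ instead. It also has a \emph{lower} speed limit, since a profile may not vanish before the target. We show that the ratio $r$ between the lower and upper speed bounds, which we call the creep ratio, governs how well convex programs can handle \eqref{eq:jerk}.

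The reason can be seen in a single S-curve. With unit jerk, slowing from cruise at speed $1$ to cruise at speed $\mu$ takes the distance
\begin{equation}
 D(\mu):=(1+\mu)\sqrt{1-\mu}
 \label{eq:D}
\end{equation}
(see, e.g., \cite{biagiotti}), which is largest at $\mu=1/3$. Above this speed, a deeper dip needs more room, just as under a constant bound on $|F''|$. Below it, a deeper dip needs \emph{less} room.

General speed limits can force any number of coupled dips and peaks. Our main step is to show that the worst case is nevertheless set by a single dip. This leads to the two factors
\begin{equation}
 \varphi(r):=
 \begin{cases}
 \dfrac{3D(r)}{\sqrt{9D(r)^2-8}}-1,& r<\tfrac13,\\[8pt]
 1,& r\ge\tfrac13,
 \end{cases}
 \qquad
 \bar\varphi(r):=\max\Bigl\{1,\ \frac{2(1-r)}{1+r}\Bigr\}.
 \label{eq:factors}
\end{equation}
They satisfy $1\le\varphi\le\bar\varphi\le2$, and both equal $2$ at $r=0$.

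Throughout, we consider one axis, constant acceleration and jerk limits, a fixed final approach to the target, and end states satisfying Assumption~\ref{ass:ends} below. By section, the contributions are:
\begin{enumerate}
 \item[\ref{sec:comparison}:] A way of moving a profile towards any profile with sufficiently smaller jerk, while gaining slack in a \emph{convex} jerk constraint (Prop.~\ref{prop:improve}).
 \item[\ref{sec:convex}:] Two guarantees that hold whenever \eqref{eq:jerk} can be met. A profile that is optimal with the speed frozen at its own values has jerk at most $\varphi(r)\jm$ (Thm.~\ref{thm:frozen}), and a sequence of convex programs reaches $\bar\varphi(r)\jm$ in the limit (Thm.~\ref{thm:iteration}). For $r\ge1/3$ both are exact, and the feasible profiles form a connected set (Cor.~\ref{cor:connected}).
 \item[\ref{sec:lower}:] Examples attaining both factors for every $0<r<1/3$, and the lower bound $\varphi(r)$ for all convex descriptions of the feasible set, in any continuous parameterization (Thm.~\ref{thm:lower}).
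\end{enumerate}
Section~\ref{sec:example} evaluates the bounds for the elevator of \cite{pacer}, and Section~\ref{sec:discussion} relates them to earlier work.

\section{Planning under the exact jerk limit}\label{sec:setting}

Let $I=[q_s,q_f]$ run from the position of the switch to the start of a fixed final approach, as in the replanning scenario of \cite[Sec.~6]{pacer}. We are given continuous speed limits $0<v_{\min}\le v_{\max}$ on $I$, constants $a_{\max},\jm>0$, and the speeds and accelerations $(v_s,a_s)$ and $(v_f,a_f)$ at the two ends.

\begin{definition}
\label{def:plan}
A function $F\in\mathcal C^{1,1}(I)$ is a plan if:
\begin{enumerate}
 \item $F(q_e)=\tfrac12v_e^2$ and $F'(q_e)=a_e$ for $e\in\{s,f\}$ (end states);
 \item $\tfrac12v_{\min}^2\le F\le\tfrac12v_{\max}^2$ (speed limits);
 \item $|F'|\le a_{\max}$ (acceleration limit).
\end{enumerate}
Its speed is $f:=\sqrt{2F}$ and its peak jerk is $J(F):=\|fF''\|_\infty$. The plan is feasible if $J(F)\le\jm$.
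\end{definition}

The plans form a convex set $\plans$, and each of them meets the two switch conditions of \cite[Sec.~5]{pacer}. Relations involving $F''$ are understood almost everywhere. By the Arzel\`a--Ascoli theorem, the plans with $|F''|\le K$ form a compact subset of $\mathcal C^1(I)$. Moreover, bounds $|F_n''|\le g_n$ pass to $\mathcal C^1$ limits when the $g_n$ converge uniformly.

The creep ratio must also account for the speed changes implied by the end accelerations:
\begin{assumption}
\label{ass:ends}
The constants $0\le\vlo<\vhi$ satisfy $\vlo\le v_{\min}$ and $v_{\max}\le\vhi$ on $I$, and
\begin{equation*}
 a_e^2\le2\jm\min\{v_e-\vlo,\ \vhi-v_e\},\qquad e\in\{s,f\}.
\end{equation*}
The creep ratio is $r:=\vlo/\vhi$.
\end{assumption}
This assumption is in force throughout, and we mostly omit the argument $r$ of $\varphi$ and $\bar\varphi$. If $a_s=a_f=0$, then $\vlo$ and $\vhi$ need only bound the speed limits.

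\begin{remark}
For constant limits $v_{\min}=\vlo$ and $v_{\max}=\vhi$, the restriction in \cite{pacer} is $|F''|\le\jm/\vhi$. It admits every plan with $J(F)\le r\jm$, and the factor $r$ cannot be raised. Indeed, take the end states $(\vlo,0)$ and $(\vlo+\varepsilon,0)$ with $\varepsilon$ small. The least value $\kappa$ of $\|F''\|_\infty$ is attained by a monotone plan made of two parabolas, whose peak jerk is at most $(\vlo+\varepsilon)\kappa$. Yet the restricted program is infeasible unless $\jm\ge\vhi\kappa$.
\end{remark}

On any interval where $F'\neq0$, the speed is monotone and can serve as the independent variable:
\begin{equation}
 \frac{d(F'^2)}{df}=2fF'',\qquad dq=\frac{f\,df}{F'}.
 \label{eq:phase}
\end{equation}
Thus a bound on the jerk bounds the acceleration at each speed, and this in turn bounds the distance needed for a change of speed. A first consequence is a classical inequality of Landau--Glaeser type \cite{glaeser}:
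\begin{proposition}
\label{prop:acc}
Every feasible plan satisfies
\begin{equation}
 F'^2\le2\jm\min\{f-\vlo,\ \vhi-f\},
 \label{eq:envelope}
\end{equation}
and hence also
\begin{equation}
 F'^2\le\bar\varphi\,\jm\sqrt{2F}.
 \label{eq:cut}
\end{equation}
\end{proposition}
\begin{proof}
Consider a maximal interval on which $F'\neq0$. At both of its ends \eqref{eq:envelope} holds, either because $F'=0$ or by Assumption~\ref{ass:ends}. Integrating \eqref{eq:phase} from the slower end gives the first bound in the minimum, and integrating from the faster end gives the second. Finally, $\min\{f-\vlo,\vhi-f\}\le f(1-r)/(1+r)$.
\end{proof}

We call \eqref{eq:cut} the \emph{cut}, and write $\cutplans$ for the set of plans satisfying it. Since $\sqrt{2F}$ is concave, $\cutplans$ is convex.

Note that the same argument applies to any forward motion with jerk at most $\jm$ and speed at most $\vhi$ that starts and ends with zero acceleration. Every state on such a motion therefore satisfies the end condition of Assumption~\ref{ass:ends} with $\vlo=0$.

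\section{Comparison of jerk-limited profiles}\label{sec:comparison}

\subsection{A single dip}

For $0\le\mu\le v\le1$, let
\begin{equation*}
 S_\mu(v):=\int_\mu^v\frac{x\,dx}{\sqrt{2\min\{x-\mu,\,1-x\}}}
\end{equation*}
be the distance at which the unit-jerk S-curve from speed $\mu$ to speed $1$ passes the speed $v$. With $t:=\sqrt{2(1-v)}$, integration gives
\begin{equation}
 S_\mu(v)=
 \begin{cases}
 \tfrac13(v+2\mu)\sqrt{2(v-\mu)},& v\le\tfrac12(1+\mu),\\[2pt]
 D(\mu)-t+\tfrac16t^3,& v\ge\tfrac12(1+\mu).
 \end{cases}
 \label{eq:S}
\end{equation}
The factor $\varphi$ measures how much distance can be saved by starting from a lower speed:
\begin{proposition}
\label{prop:S}
For $r\le\mu\le m\le v\le1$, one has $S_m(v)\le\sqrt{\varphi}\,S_\mu(v)$. Moreover, if $r<1/3$, then there is a $v_*\in[\tfrac12(1+r),\tfrac23)$ such that, with $t_*:=\sqrt{2(1-v_*)}$,
\begin{equation}
 \varphi=\frac{t_*^2}{v_*},\qquad
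 \sqrt{\varphi}\,S_r(v_*)=\tfrac23v_*^{3/2}.
 \label{eq:star}
\end{equation}
In particular, $1<\varphi\le\bar\varphi$ for $r<1/3$.
\end{proposition}
\begin{proof}
In the two cases of \eqref{eq:S}, the derivative $\partial S_\mu/\partial\mu$ has the sign of $v-2\mu$ and of $1-3\mu$, respectively. Hence $\mu\mapsto S_\mu(v)$ increases up to $\hat\mu:=\min\{v/2,1/3\}$ and decreases afterwards. If $\mu\ge\hat\mu$, which is always so for $r\ge1/3$, then $S_m(v)\le S_\mu(v)$.

It remains to maximize $S_{\hat\mu}(v)/S_r(v)$ for $r<1/3$ and $v>2r$. For $v\ge2/3$, this ratio equals $1+(D(1/3)-D(r))/S_r(v)$, which decreases with $v$. For $v\le2/3$, it equals $\tfrac23v^{3/2}/S_r(v)$, so we minimize $S_r(v)/v^{3/2}$.

On $2r<v\le\tfrac12(1+r)$, this quotient is $\tfrac13(1+2x)\sqrt{2(1-x)}$ with $x=r/v<1/2$, and is thus nonincreasing in $v$. On $\tfrac12(1+r)\le v\le\tfrac23$, its derivative has the sign of
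\begin{equation*}
 vS_r'(v)-\tfrac32S_r(v)=\frac{v^2}{t}-\tfrac32S_r(v)
 =\tfrac12\Bigl(t+\frac2t-3D(r)\Bigr).
\end{equation*}
The right-hand side increases with $v$. At the left end, where $t^2=1-r$, it equals $(3t^2-2)(t^2-1)/(2t)\le0$. At the right end it equals $\tfrac32(D(1/3)-D(r))>0$. The minimum is therefore attained at its zero $v_*$, where $S_r(v_*)=2v_*^2/(3t_*)$, and the largest ratio is $t_*/\sqrt{v_*}$.

Finally, $t_*+2/t_*=3D(r)$ gives $2/t_*-t_*=\sqrt{9D(r)^2-8}$, so that
\begin{equation*}
 \frac{t_*^2}{v_*}=\frac{2t_*}{2/t_*-t_*}=\varphi .
\end{equation*}
Since this is also $2(1-v_*)/v_*$, the range of $v_*$ gives $1<\varphi\le\bar\varphi$.
\end{proof}

As a consequence, a feasible plan cannot pass below an arc of sufficiently large positive jerk and then return to it:
\begin{proposition}
\label{prop:return}
Let $F_0$ be a plan and $F_1$ a feasible plan, with $F_0=F_1$ at two points $\alpha<\beta$ and $F_0>F_1$ between them. If $f_0F_0''\ge j_0$ on $[\alpha,\beta]$, then $j_0\le\varphi\jm$.
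\end{proposition}
\begin{proof}
Choose the unit of length so that $\vhi=1$, and suppose that $j_0>\varphi\jm$. Then $F_0$ is strictly convex on $[\alpha,\beta]$. Let $m$ and $\mu$ be the least values of $f_0$ and $f_1$ there, so that $r\le\mu\le m$, and let $v_\alpha,v_\beta$ be the common end speeds. We rule out i) $\mu<m$ and ii) $\mu=m$.

i) Integrating \eqref{eq:phase} away from the minimum of $f_0$ gives $F_0'^2\ge2j_0(f_0-m)$, and hence
\begin{equation*}
 \beta-\alpha\le\bigl(S_m(v_\alpha)+S_m(v_\beta)\bigr)/\sqrt{j_0}.
\end{equation*}
Since $\mu<m$, the minimum of $f_1$ is attained at an interior point, where $F_1'=0$. To its right, each maximal interval with $F_1'>0$ begins with zero acceleration and a speed of at least $\mu$. On these intervals, \eqref{eq:phase} and \eqref{eq:envelope} give $F_1'^2\le2\jm\min\{f_1-\mu,1-f_1\}$. The left side is symmetric, so
\begin{equation*}
 \beta-\alpha\ge\bigl(S_\mu(v_\alpha)+S_\mu(v_\beta)\bigr)/\sqrt{\jm}.
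\end{equation*}
The two bounds contradict Proposition~\ref{prop:S}.

ii) Since $F_1<F_0$ in the interior, $f_0$ now has its minimum at an end, say $\alpha$. This is a minimum of $f_1$ too, so $F_0'(\alpha)\ge F_1'(\alpha)=:a\ge0$. By \eqref{eq:phase}, $F_0'^2\ge a^2+2j_0(f_0-m)$, while $F_1'^2\le a^2+2\jm(f_1-m)$ wherever $F_1'>0$. As $v_\beta>m$, we obtain the contradiction
\begin{equation*}
 \beta-\alpha\le\int_m^{v_\beta}\frac{x\,dx}{\sqrt{a^2+2j_0(x-m)}}
 <\int_m^{v_\beta}\frac{x\,dx}{\sqrt{a^2+2\jm(x-m)}}\le\beta-\alpha.
 \qedhere
\end{equation*}
\end{proof}

\subsection{General speed limits}

Suppose now that $F_0$ is a plan with too much jerk and that $F_1$ is feasible. In a convex problem, one would move along the segment from $F_0$ to $F_1$. Here we instead move by a position-dependent fraction of $F_1-F_0$. This preserves the speed limits, whatever they are, and leaves enough freedom to treat each interval between two crossings of the plans separately.

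\begin{proposition}
\label{prop:improve}
Let $F_0$ be a plan, $F_1$ a feasible plan, and $g$ a continuous function with $|F_0''|\le g$. Suppose that one of the following holds for a constant $j_0$:
\begin{enumerate}[label=\alph*)]
 \item $j_0>\varphi\jm$, $g\ge j_0/f_0$ and $Q:=0$;
 \item $j_0>\bar\varphi\jm$, $g=j_0/f_0$, $Q:=j_0/f_0^3$ and $F_0\in\cutplans$.
\end{enumerate}
Then there are $s>0$ and a plan $F$, lying in $\cutplans$ under b), such that
\begin{equation}
 |F''|+s\le g-Q\,(F-F_0).
 \label{eq:slack}
\end{equation}
Moreover, $F-F_0=\chi\,(F_1-F_0)$ for a function $\chi:I\to(0,1]$.
\end{proposition}
\begin{proof}
Write $\Delta:=F_1-F_0$ and $u:=F_0''/g\in[-1,1]$. We show that 1) multiples of $\Delta$ will do where $|\Delta|$ is small, 2) $F_0$ has some slack on each interval where $|\Delta|$ is not small, 3) this slack gives a positive solution of a linear boundary value problem, and 4) the pieces can be joined.

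1) Since $j_0>\jm$, there are $\delta,s_0>0$ such that $|F_1''|\le\jm/f_1\le g-Q\Delta-s_0$ wherever $|\Delta|\le\delta$. There, for every $c\in(0,1]$,
\begin{equation}
 |F_0''+c\Delta''|+cs_0\le g-Qc\Delta.
 \label{eq:small}
\end{equation}
As $\Delta$ is Lipschitz and vanishes at both ends of $I$, only finitely many components of $\{\Delta\neq0\}$ contain a point with $|\Delta|>\delta$. Let $N$ be one of them, and let $\sigma\in\{-1,1\}$ be the sign of $\Delta$ on $N$.

2) We claim that $1+\sigma u$ is not zero almost everywhere on $N$. For $\sigma=-1$, we would otherwise have $f_0F_0''\ge j_0>\varphi\jm$ and $F_0>F_1$ on $N$, contrary to Proposition~\ref{prop:return}. For $\sigma=1$, we would have $\Delta''\ge j_0/f_0-\jm/f_1>0$ on $N$, which is impossible for a positive function vanishing at both ends.

3) Since $\log|\Delta|\to-\infty$ at the ends of $N$, there are intervals $[\alpha,\beta]\subset N$, with ends arbitrarily close to those of $N$, for which
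\begin{equation*}
 k_\alpha:=\Delta'(\alpha)/\Delta(\alpha)
 \quad\text{and}\quad
 k_\beta:=-\Delta'(\beta)/\Delta(\beta)
\end{equation*}
are positive and arbitrarily large. We only consider such intervals for which $|\Delta|\le\delta$ on $N\setminus[\alpha,\beta]$ and $\int_\alpha^\beta(1+\sigma u)\,dq>0$. For constants $A,B\ge0$, let
\begin{align*}
 V&:=-uQ+A(1-\sigma u)-B(1+\sigma u),\\
 E(\psi)&:=\int_\alpha^\beta\bigl(\psi'^2+V\psi^2\bigr)\,dq
 +k_\alpha\psi(\alpha)^2+k_\beta\psi(\beta)^2,
\end{align*}
and let $\Lambda(A,B)$ be the minimum of $E$ over all $\psi\in H^1(\alpha,\beta)$ of unit $L^2$ norm.

We first choose $[\alpha,\beta]$ and $A>0$ with $\Lambda(A,0)>0$. Under a), or if $\sigma=-1$, any $A>\max Q$ gives $V\ge0$ for $B=0$, which suffices.

Under b) with $\sigma=1$, suppose that no choice works. Take a sequence of intervals exhausting $N$, with $A,k_\alpha,k_\beta\to\infty$, and extend the corresponding minimizers to $N$ by constants. All terms of $E$ are nonnegative except $-\int uQ\psi^2\,dq$, which is at least $-\max Q$. A subsequence therefore converges, uniformly and weakly in $H^1(N)$, to some $\psi\not\equiv0$ that vanishes at the ends of $N$ and satisfies
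\begin{equation}
 (1-u)\psi=0\ \text{ almost everywhere},\qquad
 \int_N\bigl(\psi'^2-Q\psi^2\bigr)\,dq\le0.
 \label{eq:limit}
\end{equation}
On each component of $\{\psi\neq0\}$, we then have $f_0F_0''=j_0$. There, the function
\begin{equation}
 z:=f_0-F_0'^2/j_0
 \qquad\text{satisfies}\qquad
 z'=-F_0'/f_0,\quad z''+Qz=0.
 \label{eq:jacobi}
\end{equation}
By the cut and $j_0>\bar\varphi\jm$, it is positive on all of $I$. Integration by parts over the component thus gives
\begin{equation*}
 \int\bigl(\psi'^2-Q\psi^2\bigr)\,dq=\int z^2\bigl((\psi/z)'\bigr)^2\,dq>0.
\end{equation*}
Summing over the components contradicts \eqref{eq:limit}.

Now fix $[\alpha,\beta]$ and $A$. The function $B\mapsto\Lambda(A,B)$ is continuous, and testing with a constant shows that it tends to $-\infty$. Hence $\Lambda(A,B)=0$ for some $B>0$. A nonnegative minimizer then solves
\begin{equation*}
 \psi''=V\psi,\qquad
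 \psi'(\alpha)=k_\alpha\psi(\alpha),\qquad
 \psi'(\beta)=-k_\beta\psi(\beta).
\end{equation*}
It is positive on $[\alpha,\beta]$, since any zero would be a double zero. Thus $\rho:=\psi'/\psi$ is Lipschitz, satisfies $\rho'+\rho^2=V$, and equals $\Delta'/\Delta$ at $\alpha$ and $\beta$.

4) Let $M(F):=a_{\max}$ under a), and $M(F):=\min\{a_{\max},(\bar\varphi\jm\sqrt{2F})^{1/2}\}$ under b). Denote by $\sat_M$ the projection onto $[-M,M]$. We construct $h=F-F_0$ from left to right, starting with $h=\lambda\Delta$ for a small $\lambda>0$. On each of the finitely many intervals $[\alpha,\beta]$ from 3), we continue $h$ as the solution of
\begin{equation}
 h'=\sat_{M(F_0+h)}\bigl(F_0'+\rho h\bigr)-F_0'.
 \label{eq:ode}
\end{equation}
After $\beta$, we take $h=c\Delta$ with $c:=h(\beta)/\Delta(\beta)$, until the next such interval.

The right-hand side of \eqref{eq:ode} vanishes at $h=0$ and is Lipschitz in $h$ nearby. Hence $h$ keeps the sign of $\Delta$. Moreover, all constants $c$, and $|h|$ on the intervals $[\alpha,\beta]$, lie between two fixed positive multiples of $\lambda$. For small $\lambda$, we thus have $h=\chi\Delta$ with $0<\chi\le1$, and the speed limits hold.

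By convexity and Proposition~\ref{prop:acc}, each $F_0+c\Delta$ satisfies $|F'|\le M(F)$. At $\alpha$ and $\beta$ one has $\rho h=c\Delta'$ for the adjacent constant $c$, so the projection has no effect there and $h'$ is continuous. Thus $F$ is a plan, and lies in $\cutplans$ under b).

Outside the intervals $[\alpha,\beta]$, \eqref{eq:slack} follows from \eqref{eq:small}. Inside them, consider first the set where $|F'|=M(F)$. Almost everywhere on it, either $F''=0$ or, under b), $F''=\bar\varphi\jm/(2f)$. In both cases \eqref{eq:slack} holds for small $\lambda$ and $s$. On the remaining open set, $h'=\rho h$ and hence $h''=Vh$. With $y:=\sigma u$, this reads
\begin{equation*}
 \sigma F''=y\,(g-Qh)+|h|\bigl(A(1-y)-B(1+y)\bigr).
\end{equation*}
The right-hand side is affine in $y\in[-1,1]$, with end values $-(g-Qh)+2A|h|$ and $g-Qh-2B|h|$. For small $\lambda$, therefore, $|F''|\le g-Qh-2\min\{A,B\}|h|$. As $|h|$ is bounded away from zero on $[\alpha,\beta]$, this completes the proof of \eqref{eq:slack}.
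\end{proof}

\section{Replanning via convex programs}\label{sec:convex}

The two cases of Proposition~\ref{prop:improve} correspond to two ways of making \eqref{eq:jerk} linear: freezing the speed, and taking a tangent.

\subsection{Frozen speed}

For a continuous guess $w:I\to(0,\infty)$ of the speed, consider the convex program
\begin{equation}
 \kappa(w):=\min_{F\in\plans}\ \|wF''\|_\infty .
 \label{eq:frozen}
\end{equation}
The minimum is attained if $\plans\neq\emptyset$. A constant $w$ corresponds to the restriction in \cite{pacer}. We call a plan \emph{self-consistent} if it solves \eqref{eq:frozen} with $w$ equal to its own speed.

\begin{theorem}
\label{thm:frozen}
Let Assumption~\ref{ass:ends} hold, and suppose that a feasible plan exists. Then every solution $F$ of \eqref{eq:frozen} satisfies
\begin{equation}
 \kappa(w)\min_I\frac{f}{w}\le\varphi(r)\,\jm .
 \label{eq:certificate}
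\end{equation}
Moreover, self-consistent plans exist, and each of them satisfies $J(F)\le\varphi(r)\jm$.
\end{theorem}
\begin{proof}
Let $j_0$ be the left-hand side of \eqref{eq:certificate} and $g:=\kappa(w)/w$, so that $|F''|\le g$ and $g\ge j_0/f$. If $j_0>\varphi\jm$, then case a) of Proposition~\ref{prop:improve} gives a plan with a smaller value in \eqref{eq:frozen}, which is impossible. For a self-consistent plan, $j_0=J(F)$.

For existence, fix a plan $\hat F$ and let $K:=\|\hat F''\|_\infty\max v_{\max}/\min v_{\min}$. The plans with $|F''|\le K$ form a nonempty compact convex set $\mathcal K\subset\mathcal C^1(I)$. Map $U\in\mathcal K$ to the set of solutions of \eqref{eq:frozen} with $w=\sqrt{2U}$. This set is nonempty and convex, and it lies in $\mathcal K$ by comparison with $\hat F$. The map has a closed graph, since $\kappa$ is continuous under uniform convergence of positive weights. By the Kakutani--Fan--Glicksberg theorem \cite{glicksberg}, a map with these properties has a fixed point.
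\end{proof}

Note that \eqref{eq:certificate} can be checked after solving a single convex program. If it fails, then no feasible plan exists. Note also that, if $a_s=a_f=0$, then Assumption~\ref{ass:ends} does not involve $\jm$. For $r\ge1/3$, every self-consistent plan is then a global minimizer of the nonconvex function $J$ over $\plans$.

\subsection{Successive tangents}

Theorem~\ref{thm:frozen} does not say how to find a self-consistent plan. To obtain a convergent scheme, we replace the convex function $F\mapsto1/\sqrt{2F}$ by its tangent, as is usual in sequential convex programming \cite{debrouwere}, and add the cut. Given $F^k\in\cutplans$, let $(F^{k+1},s_k)$ be any solution of
\begin{subequations}
 \label{eq:step}
 \begin{align}
 \max_{F\in\cutplans,\ s\ge0}\quad&s\\
 \text{s.t.}\quad&|F''|+s\le J(F^k)\,\frac{3F^k-F}{(2F^k)^{3/2}}.
 \label{eq:tangent}
 \end{align}
\end{subequations}
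This program is convex. It is satisfied by $(F^k,0)$, and its maximum is attained by compactness. Finding an initial plan in $\cutplans$ is a convex problem as well, and if there is none, then no plan is feasible. The following is our main positive result:

\begin{theorem}
\label{thm:iteration}
Let Assumption~\ref{ass:ends} hold, and suppose that a feasible plan exists. Then, for every $F^0\in\cutplans$, the sequence $J(F^k)$ generated by \eqref{eq:step} is nonincreasing, and
\begin{equation*}
 \lim_{k\to\infty}J(F^k)\le\bar\varphi(r)\,\jm\le2\jm .
\end{equation*}
The sequence $F^k$ has limit points in $\mathcal C^1(I)$, and for $r\ge1/3$ each of them is a feasible plan.
\end{theorem}
\begin{proof}
The tangent lies below $1/\sqrt{2F}$, so \eqref{eq:tangent} gives
\begin{equation*}
 J(F^{k+1})\le J(F^k)-s_k\min v_{\min}.
\end{equation*}
Hence $J(F^k)$ decreases to some $j_0\ge0$, and $s_k\to0$. The second derivatives are uniformly bounded, so limit points exist. Any limit point $F_0$ lies in $\cutplans$ and satisfies $J(F_0)\le j_0$.

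Suppose that $j_0>\bar\varphi\jm$. Case b) of Proposition~\ref{prop:improve} then gives $F\in\cutplans$ and $s>0$ with
\begin{equation*}
 |F''|+s\le\frac{j_0}{f_0}-\frac{j_0}{f_0^3}(F-F_0)
 =j_0\,\frac{3F_0-F}{(2F_0)^{3/2}}.
\end{equation*}
Along a subsequence tending to $F_0$, the right-hand side of \eqref{eq:tangent} converges uniformly to this bound. Thus $s_k\ge s/2$ for infinitely many $k$, a contradiction.
\end{proof}

Every iterate is a plan, so the scheme can be stopped at any step without violating the switch conditions or the limits on speed and acceleration. Under the hypotheses of the theorem, any jerk level above $\bar\varphi\jm$ is reached after finitely many steps.

Proposition~\ref{prop:improve} also gives information on the shape of the feasible set:
\begin{corollary}
\label{cor:connected}
Under the hypotheses of Theorem~\ref{thm:iteration}, the set $\{F\in\cutplans:J(F)\le\bar\varphi\jm\}$ contains all feasible plans and is connected in $\mathcal C^1(I)$. In particular, the set of feasible plans is connected for $r\ge1/3$.
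\end{corollary}
\begin{proof}
Fix a feasible plan $F_1$ and $j_0>\bar\varphi\jm$, and consider the compact set $\mathcal S:=\{F\in\cutplans:J(F)\le j_0\}$. If it is not connected, then it has a nonempty, relatively open and closed subset $\mathcal A$ with $F_1\notin\mathcal A$. Let $F_0$ minimize $\int_I|F_0-F_1|\,dq$ over $\mathcal A$.

Case b) of Proposition~\ref{prop:improve} gives a plan $F$ that is strictly closer to $F_1$. The segment from $F_0$ to $F$ satisfies \eqref{eq:slack} with $s=0$, so it lies in $\mathcal S$, and hence in $\mathcal A$. This contradicts the choice of $F_0$. Finally, let $j_0\downarrow\bar\varphi\jm$, and use that a nested intersection of compact connected sets is connected.
\end{proof}

\section{Lower bounds for small creep ratios}\label{sec:lower}

We now show that neither factor can be reduced for its scheme. The last part of the following theorem applies to any reformulation of the feasible set.

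\begin{theorem}
\label{thm:lower}
Let $0<r<1/3$. For each of the following statements, there is an instance with $a_s=a_f=0$, $\min v_{\min}=\vlo=r$, $\max v_{\max}=\vhi=1$ and at least one feasible plan, in which it holds:
\begin{enumerate}[label=\roman*)]
 \item Some self-consistent plan has peak jerk $\varphi(r)\jm$.
 \item Some $F_0\in\cutplans$ has peak jerk $\bar\varphi(r)\jm$, and $(F_0,0)$ solves \eqref{eq:step} for $F^k=F_0$.
 \item For any prescribed $n\ge1$, every set $\mathcal F$ with
 \begin{equation}
  \{F\in\plans:J(F)\le\jm\}\subset\mathcal F\subset\{F\in\plans:J(F)<\varphi(r)\jm\}
  \label{eq:sandwich}
 \end{equation}
 has at least $2^n$ connected components in the uniform norm.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\jm=1$, $a_{\max}=2$ and $v_s=v_f=1$, and shift the origin of $q$ as convenient. Let $F_1$ be the dip on $[-D(r),D(r)]$ formed by the unit-jerk S-curves from speed $1$ to $r$ and back. With $v_*,t_*$ from Proposition~\ref{prop:S}, put $\ell:=S_r(v_*)$. At $q=\pm\ell$, the dip has speed $v_*$ and acceleration $\pm t_*$. Note also that $v_*/2>r$.

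i) Consider the arc of constant jerk $\varphi$ with least speed $v_*/2$ at $q=0$. By \eqref{eq:phase} and \eqref{eq:star}, it reaches the speed $v_*$ at the distance $\tfrac23v_*^{3/2}/\sqrt\varphi=\ell$, with acceleration $\sqrt{\varphi v_*}=t_*$. Replacing $F_1$ on $[-\ell,\ell]$ by this arc therefore gives an $F_0\in\mathcal C^{1,1}$ with $J(F_0)=\varphi$. Take $v_{\min}:=\min\{f_0,f_1\}$ and $v_{\max}:=\max\{f_0,f_1\}$, so that $F_1$ is feasible.

Every plan has $F(\pm\ell)=F_0(\pm\ell)$ and $F(0)\le F_0(0)$. If $\|f_0F''\|_\infty<\varphi$, then $F-F_0$ would be strictly concave on $[-\ell,\ell]$, and hence positive at $0$. Thus $F_0$ is self-consistent.

ii) Let $F_0$ now be the dip formed by the S-curves of jerk $j_0:=\bar\varphi$ from speed $1$ to $1/3$ and back. It satisfies the cut, since
\begin{equation*}
 F_0'^2=2j_0\min\{f_0-\tfrac13,\,1-f_0\}\le j_0f_0 .
\end{equation*}
Equality holds at the ends of its arc of positive jerk, which we denote by $[\alpha,\beta]$. Take $v_{\max}:=1$ and any continuous $v_{\min}\le f_0$ with minimum $r$ that equals $f_0$ at $\alpha$ and $\beta$. The plan of constant speed is feasible.

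Let $(F,s)$ satisfy the constraints of \eqref{eq:step} with $F^k=F_0$, and put $h:=F-F_0$ and $Q:=j_0/f_0^3$. Then $h(\alpha),h(\beta)\ge0$, and $h''+Qh\le-s$ on $[\alpha,\beta]$. The function $z$ in \eqref{eq:jacobi} is positive inside this interval and vanishes at its ends, with $z'(\alpha)>0>z'(\beta)$. Hence
\begin{equation*}
 -s\int_\alpha^\beta z\,dq\ge\int_\alpha^\beta z\,(h''+Qh)\,dq
 =z'(\alpha)h(\alpha)-z'(\beta)h(\beta)\ge0,
\end{equation*}
so that $s=0$.

iii) Take $v_{\max}:=1$, and let $v_{\min}$ consist of $n$ consecutive copies of $f_1$. In each copy, one may either follow the dip or cruise at speed $1$, which gives $2^n$ feasible plans. For any plan $F$, let $m_i(F)$ be its least speed on the $i$th copy of $[-\ell,\ell]$.

Suppose that $m_i(F)=v_*/2$. At both ends of this window, the speed is at least $v_*$, so the minimum is interior. As in the proof of Proposition~\ref{prop:return}, applying \eqref{eq:phase} on both sides of it gives
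\begin{equation*}
 2\ell\ge\frac{2}{\sqrt{J(F)}}\int_{v_*/2}^{v_*}\frac{x\,dx}{\sqrt{2x-v_*}}
 =\frac{4v_*^{3/2}}{3\sqrt{J(F)}}=2\ell\sqrt{\frac{\varphi}{J(F)}} .
\end{equation*}
Thus $J(F)\ge\varphi$. The continuous functions $m_i-v_*/2$ therefore have no zeros on $\mathcal F$, and their signs are constant on each component. The $2^n$ feasible plans above realize all sign patterns.
\end{proof}

A convex formulation may use auxiliary variables and a nonlinear change of coordinates. As long as the plan depends continuously on the decision variables, however, the plans it describes form a connected set. By iii), it must then either omit a feasible plan or admit one with peak jerk at least $\varphi\jm$. Likewise, a convex formulation with $k$ binary variables describes at most $2^k$ connected sets, so \eqref{eq:sandwich} requires $k\ge n$. Together with Corollary~\ref{cor:connected}, this shows that $1/3$ is the exact creep ratio below which the feasible set can become disconnected.

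\begin{remark}
The cut cannot be dropped from \eqref{eq:step} for $r<1/3$. Consider the limits of iii) with $n=1$. A plan $F$ near $F_1$ has a least speed $\mu\in[r,1/3)$, and \eqref{eq:phase} gives $2D(r)\ge2D(\mu)/\sqrt{J(F)}$. Since $D(\mu)\ge D(r)$, the dip is a local minimizer of $J$ with value $1$, although the constant plan has zero jerk. Local descent over $\plans$ thus has no finite loss factor.
\end{remark}

\section{Example: Elevator replanning}\label{sec:example}

Table~\ref{tab:factors} compares the three worst-case factors. To see how Assumption~\ref{ass:ends} enters, consider the replanning scenario in \cite[Sec.~6]{pacer}, where $v_{\min}=0.3$, $v_{\max}=1$, $a_{\max}=0.8$ and $\jm=1$ in SI units. The nominal state at the switch is $(v_s,a_s)=(0.84,-0.672)$, and the final approach starts from $(v_f,a_f)=(1,0)$.

\begin{table}[ht]
 \centering
 \caption{Worst-case loss in jerk as a function of the creep ratio (rounded).}
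 \label{tab:factors}
 \begin{tabular}{@{}lccccc@{}}
 \toprule
 Creep ratio $r$ & $1/3$ & $0.3$ & $0.2$ & $0.1$ & $0.01$\\
 \midrule
 Constant bound on $|F''|$ \cite{pacer}: $1/r$ & 3 & 3.333 & 5 & 10 & 100\\
 Successive tangents: $\bar\varphi(r)$ & 1 & 1.077 & 1.333 & 1.636 & 1.960\\
 Self-consistent plans: $\varphi(r)$ & 1 & 1.006 & 1.092 & 1.333 & 1.889\\
 \bottomrule
 \end{tabular}
\end{table}

Since the car is braking at the switch, the assumption requires $\vhi\ge v_s+a_s^2/2\approx1.066$. Taking $\vlo=0.3$ and $\vhi=15/14$ gives $r=0.28$, for which $\bar\varphi=1.125$ and $\varphi<1.015$. The corresponding guarantee for the constant bound on $|F''|$ is $10/3$. These factors hold for every distance to the new floor, and remain valid under any further speed restrictions within $[0.3,1]$.

\section{Discussion and related work}\label{sec:discussion}

Both linearizations in Section~\ref{sec:convex} are established tools. Replacing the speed in the jerk constraint by a precomputed one appears in, e.g., \cite{zhang}. Sequential convex schemes for minimum-time planning under jerk limits are developed in \cite{debrouwere,sequential,lee}, and in general such schemes only promise a stationary point. Theorems~\ref{thm:frozen} and~\ref{thm:iteration} compare the outcome with the best plan, under arbitrary two-sided speed limits and with constants that are attained. We are not aware of earlier versions of these bounds, or of the threshold in Corollary~\ref{cor:connected} and Theorem~\ref{thm:lower}.

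The closest work on hidden convexity is that of Consolini and Locatelli \cite{convex}, who give a convex relaxation of the discretized minimum-time problem and prove it exact under additional assumptions. Exactness of a relaxation concerns the optimizer of one cost, and so does not conflict with Theorem~\ref{thm:lower}, which concerns the whole feasible set. The recent method \cite{certificates} supplements a minimum-time solver with global optimality certificates. The multi-axis problem is treated by numerical integration in \cite{pham} and by dynamic programming in \cite{wang}.

Several ingredients of the proofs are classical. The role of saturated arcs in minimizing $\|F''\|_\infty$ is familiar from the theory of perfect splines \cite{karlin}, and \eqref{eq:certificate} resembles the lower bound of de la Vall\'ee Poussin in uniform approximation. Step 3) of Proposition~\ref{prop:improve} uses Jacobi's conjugate-point condition. In these terms, the cut retains every feasible plan while excluding conjugate points on arcs of constant jerk above $\bar\varphi\jm$. Bounding the number of integer variables by counting mutually incompatible points follows the idea of \cite{lubin}.

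The results have limitations. They do not address the integral costs of \cite{pacer}: once a feasible plan is found, a cost can be reduced under the tangent constraint, but we prove no global guarantee for it. Theorem~\ref{thm:iteration} gives no rate of convergence, the existence statement in Theorem~\ref{thm:frozen} is not constructive, and discretization of the programs is not analysed. Finally, we do not show that the lower bound $\varphi$ is attained by a single convex description of the feasible set.

\section{Conclusion}

For a single axis with constant acceleration and jerk limits, a fixed final approach and end states satisfying Assumption~\ref{ass:ends}, the loss $1/r$ of a constant bound on $|F''|$ can be reduced to at most $2$ by a sequence of convex programs. For creep ratios of at least one third, the loss vanishes in the limit. Below this value, the feasible set can split into exponentially many parts, and every convex description of it loses at least the factor $\varphi(r)$ in the worst case. Whether similar guarantees hold for integral costs, or for several axes along a path, remains open.

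\end{document}
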